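\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rnp}{R_{\mathrm{np}}}
\newcommand{\Rloc}{R_{\mathrm{loc}}}
\newcommand{\Rlab}{R_{\mathrm{lab}}}
\newcommand{\Rfull}{R_{\mathrm{full}}}

\begin{document}

\title{Public Features or a Trusted Curator?\\ On the Value of Label Differential Privacy\\ for Arbitrary Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local differential privacy (LDP) can be relaxed in two incomparable ways. One can publish the features and randomize only the labels (label LDP), or trust a curator who protects both (full central DP, or full CDP). We ask which is more accurate, for an arbitrary family of distributions with a known feature marginal. For regression, the curator always wins up to constants: the risk of any $\epsilon$-label LDP mechanism with $N$ users is matched within a factor $3$ under $\epsilon$-full CDP with $O(N\epsilon)$ samples, and this order is optimal. For binary classification the statement is false. Matching an excess risk $R$ may take a further factor $\ln(1/R)$ in samples, and never takes more. The failure occurs inside the H\"older class on which label and full CDP are known to have equal rates. For every smoothness $\beta<d/2$ we give a subclass with uniform features whose rate is $N^{-q}$ under label LDP and label CDP, and $(N/\ln N)^{-q}$ under full CDP, pure or approximate. For $\beta\geq d/2$, no such subclass exists.
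\end{abstract}

\section{Introduction}
Randomizing a whole record before it leaves its owner is very costly for learning \cite{duchi}. A practitioner who cannot pay this cost has two concessions available. The first is to declare the features public and randomize only the label \cite{ghazi}. The second is to hand the records to a curator, who releases a model that is differentially private (DP) in both features and labels \cite{dwork}. We call these label LDP and full CDP. Neither guarantee implies the other. Making both concessions gives label CDP.

Zhao, Ma, Shen, Wang and Fan \cite{zhao} tabulated the minimax rates under all these notions for classification and regression with H\"older smooth targets. They compare label privacy with full privacy under the same trust model, and find a large gain in the local model and only a constant gain in the central model. Their table can also be read diagonally. In each of its three tasks, the full CDP rate is at least as good as the label LDP rate. This suggests a question: \emph{is trusting a curator always at least as accurate as publishing the features, or is this a property of the H\"older class?}

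The question cannot be settled by computing rates, since these are unknown for a general model. Nor can the curator just run the local protocol, because its output may depend on each feature in an arbitrary way. If the feature distribution is unrestricted, the answer is negative for a familiar reason: public features reveal that distribution, and this makes thresholds learnable \cite{ch,bns,almm}. We remove that advantage by taking the feature distribution to be known. What remains is the value of publishing the individual features.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}
\hline
Task & Models & To match label LDP & To match label CDP$^{\dagger}$\\
\hline
Regression & all & $\Theta(N\epsilon)$ & $O(N)$\\
\hline
Classification & all & $O(N\epsilon\ln(1/R))$ & $O(N\ln(1/R))$\\
 & H\"older, $\beta<d/2$ & $\Theta(N\ln(1/R))$ for fixed $\epsilon$ & $\Theta(N\ln(1/R))$\\
 & H\"older, $\beta\geq d/2$ & $O(N\epsilon)$ & $O(N)$\\
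\hline
\end{tabular}
\caption{Samples needed under $\epsilon$-full CDP to match, within a constant factor, an excess risk $R$ attained from $N$ samples under $\epsilon$-label privacy, $\epsilon\le1$. Each entry is the worst case over the stated models. $\dagger$: fixed $\epsilon$, and label probabilities bounded away from $0$ and $1$.}\label{tab}
\end{table}

This paper answers the question for regression and binary classification, as shown in Table \ref{tab}. For the upper bounds, we trade $N$ weak local messages for $O(N\epsilon^2)$ stronger ones, and release a function of one draw from a posterior distribution. For the lower bound, we build a model in which a good classifier must answer many questions about the sample without knowing which one matters. Answering all of them reveals the features. A private learner must first identify the relevant question, and this costs a logarithm.

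Our findings are as follows.
\begin{itemize}
\item \textbf{Label LDP versus full CDP.} For regression, a curator protects the features and also saves a factor of order $1/\epsilon$ in samples. No smoothness, convexity or tail condition is needed. For classification the same holds up to a logarithmic factor, which cannot be removed.
\item \textbf{Label CDP versus full CDP.} For fixed $\epsilon$ and noisy labels, the equivalence found in \cite{zhao} extends to every regression model. For classification, it extends to all subclasses of the $\beta$-H\"older class with uniform features if and only if $\beta\geq d/2$.
\end{itemize}

\section{Related Work}
\textbf{Label DP.} Chaudhuri and Hsu \cite{ch} introduced label privacy and gave sample complexity bounds in terms of doubling dimension. For PAC learning of a concept class, the VC dimension governs both label-private learning and private learning with public unlabeled data \cite{bns,abm}. These are the closest general comparisons that we know. They concern the worst case over all distributions for a concept class, and do not compare the risks of a given model within a constant factor. Sharp results for particular problems include \cite{zhao} for H\"older classes and \cite{chua} for convex optimization under label LDP.

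\textbf{Comparison of privacy models.} Contraction inequalities show that LDP shrinks divergences by a factor of order $\epsilon^2$ \cite{duchi,az}. We need this fact for Bayes risks. Our Lemma \ref{lem:dilute} is an application of the less noisy order, its $\chi^2$ characterization and its tensorization against erasure channels \cite{mp,pw}. That one posterior draw is private when likelihood ratios are bounded is due to \cite{dimitrakakis,wfs}, and is an instance of the exponential mechanism \cite{mt}. Our use of it rests on the observation that randomizing the label alone already bounds these ratios.

\textbf{Memorization and smoothness.} Brown et al.\ \cite{brown} gave tasks in which accurate learners must memorize their inputs. There the feature distribution depends on the unknown parameter, whereas ours is uniform. Our lower bound uses the decoupling step of fingerprinting and score attacks \cite{buv,cwz}. The exponent $d/2$ is familiar from the asymptotic equivalence of regression and white noise \cite{bl,reiss}. Labeling public points with the help of private ones appears in \cite{bns}.

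We are not aware of an earlier general comparison of label LDP with full CDP, or of an earlier separation between the rates of label and full privacy for a fixed classification model with uniform features.

\section{Preliminaries}\label{sec:prelim}
All spaces are standard Borel, and $\lambda$ always denotes a probability measure.

\subsection{Privacy Notions}
\begin{defi}
A learner $\mathcal A$ is \emph{$(\epsilon,\delta)$-full CDP} if
\[
\PP(\mathcal A(S)\in B)\leq e^\epsilon\,\PP(\mathcal A(S')\in B)+\delta
\]
for all events $B$ and all datasets $S,S'$ that differ by replacing one record $(x,y)$. We omit $\delta$ when it is $0$. The learner is \emph{$\epsilon$-label CDP} if this holds with $\delta=0$ whenever only one label is replaced.
\end{defi}

\begin{defi}
A kernel $M$ is \emph{$\epsilon$-label LDP} if $M(B|x,y)\leq e^\epsilon M(B|x,y')$ for all $B,x,y,y'$. The analyst observes $(X_i,Z_i)_{i\leq N}$, where the $Z_i\sim M(\cdot|X_i,Y_i)$ are drawn independently.
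\end{defi}

With $\delta=0$, these are the definitions of \cite{zhao}. We use amplification by subsampling \cite{bbg}: an $\epsilon_0$-full CDP learner, run on $m$ of $n$ records drawn without replacement, is $\epsilon$-full CDP with
\begin{equation}
e^\epsilon-1=\tfrac mn\,(e^{\epsilon_0}-1).\label{eq:amp}
\end{equation}

\subsection{Models and Risks}
Fix a known distribution $\mu$ on the feature space. A \emph{model} $\cP$ is any set of distributions of $(X,Y)$ with $X\sim\mu$ whose regression functions $\eta_P(x)=\E_P[Y|X=x]$ form a bounded subset of $L^2(\mu)$.

\emph{1) Classification.} Here $Y\in\{-1,1\}$. A classifier is a function $g$ with values in $[-1,1]$, which predicts $1$ at $x$ with probability $(1+g(x))/2$. Its excess risk over the Bayes rule is $\frac12\int(|\eta_P|-\eta_Pg)\,d\mu$.

\emph{2) Regression.} Here $Y\in\mathbb R$, and the excess risk of $g$ is $\int(g-\eta_P)^2d\mu$.

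We write $\Rnp(N)$, $\Rloc(N,\epsilon)$, $\Rlab(N,\epsilon)$ and $\Rfull(N,\epsilon,\delta)$ for the minimax expected excess risk over $\cP$ with $N$ samples, under no privacy, label LDP, label CDP and full CDP respectively. With the same $N,\epsilon$ and $\delta=0$, we have $\Rnp\leq\Rlab\leq\min(\Rloc,\Rfull)$.

The following assumptions are in force only where they are named.

\begin{ass}\label{ass:noise}
$Y\in\{-1,1\}$, and $|\eta_P|\leq\kappa<1$ for all $P\in\cP$.
\end{ass}

\begin{ass}\label{ass:holder}
$Y\in\{-1,1\}$, $\mu$ is uniform on $[0,1]^d$, and every $\eta_P$ is $(\beta,L)$-H\"older. That is, its partial derivatives of order $\ell=\lceil\beta\rceil-1$ are $(\beta-\ell)$-H\"older with constant $L$.
\end{ass}

For $\beta\leq1$, a model satisfying Assumption \ref{ass:holder} is a subclass of the class in \cite{zhao}, with margin exponent $0$. Results for binary labels also cover regression with bounded noise. Indeed, the model of all laws with $|Y|\leq1$ and $\eta_P\in\mathcal F$ has the same minimax risks as its binary submodel, by unbiased rounding of each label to $\pm1$.

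\subsection{Three Lemmas}
A \emph{channel} $W$ is a Markov kernel applied to one record. Let $R_W(m)$ be the minimax risk of a learner that sees $m$ independent draws from $PW$. We say that $W$ has \emph{ratio $\Gamma$} if $PW\leq\Gamma\,P'W$ for all $P,P'\in\cP$. This condition compares distributions rather than records, so $W$ may disclose the feature. Put $\omega=1$ for regression and $\omega=2$ for classification. For $\rho\in(0,1]$, put
\[
k_\rho=\lceil32\ln(4/\rho)\rceil .
\]

\begin{lem}\label{lem:post}
Let $W$ have ratio $\Gamma$, and let $\epsilon\in(0,1]$.

(a) For regression, $\Rfull(n,\epsilon)\leq2R_W(m)$ if $n\geq2\Gamma^2m/\epsilon$.

(b) For classification, $\Rfull(n,\epsilon)\leq4R_W(m)+\rho$ if $n\geq2\Gamma^2k_\rho m/\epsilon$.
\end{lem}

The second lemma trades signal strength for sample size.

\begin{lem}\label{lem:dilute}
Let $0<s\leq t$. For each $P\in\cP$, let $u_P$ satisfy $\int u_P\,d\lambda=0$ and $|tu_P|\leq\kappa<1$. Let $D_s(N)$ be the minimax risk from $N$ independent draws from $(1+su_P)\lambda$, and put $\Gamma=(1+\kappa)/(1-\kappa)$. Then

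(a) $D_t(m)\leq\frac32\omega D_s(N)$ if $m\geq\lfloor3\Gamma Ns^2/t^2\rfloor$;

(b) $D_s(N)\leq2\omega D_t(m)$ if $N\geq2\Gamma m(t/s)^2\ln\frac2{1-\kappa}$.
\end{lem}

\begin{lem}\label{lem:local}
Let $M$ be $\epsilon$-label LDP with $\epsilon\in(0,1]$, and let $R$ be the minimax risk from $(X_i,Z_i)_{i\leq N}$. Then some channel $W$ of ratio $3$ satisfies $R_W(\lfloor55N\epsilon^2\rfloor)\leq\frac32\omega R$.
\end{lem}

The proofs are given in Appendices \ref{app:minimax}--\ref{app:dilute}.

\section{Classification}\label{sec:cls}
\emph{1) Lower bound.} We first show that publishing the features can give a faster rate than trusting a curator.

\begin{thm}\label{thm:sep}
Let $0<\beta<d/2$, $L>0$ and $q=1+d/\beta$. There is a model satisfying Assumption \ref{ass:holder}, and Assumption \ref{ass:noise} with $\kappa=1/2$, such that for every fixed $\epsilon>0$ and every sequence $0\le\delta_N=o((N\ln N)^{-1/2})$,
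\[
\Rnp(N)\asymp\Rlab(N,\epsilon)\asymp\Rloc(N,\epsilon)\asymp N^{-q},
\qquad
\Rfull(N,\epsilon,\delta_N)\asymp\Big(\frac N{\ln N}\Big)^{-q}.
\]
\end{thm}
\begin{proof}
(Outline) On one half of the cube, $\eta$ is nonnegative and carries a weak oscillation with unknown frequency $j$ and sign $\sigma$. On the other half, $\eta$ vanishes except for one bump, whose position is determined by $j$ and whose sign is $\sigma$. With public features, the learner correlates the labels with every frequency and writes each resulting sign on the corresponding bump. It never needs to know $j$. The condition $\beta<d/2$ allows far more than $N$ frequencies. A fully private output cannot correlate with that many statistics, and it fails until $j$ is nearly identifiable. Appendix \ref{app:sep} gives the details.
\end{proof}

\emph{2) Upper bound.} No model has a larger gap.

\begin{thm}\label{thm:cls}
For every classification model and all $\epsilon,\epsilon',\rho\in(0,1]$,
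\[
\Rfull(n,\epsilon')\leq12\Rloc(N,\epsilon)+\rho
\qquad\text{whenever}\quad n\geq1000\,k_\rho N\epsilon^2/\epsilon'.
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:post}(b) to the channel of Lemma \ref{lem:local}, noting that $2\cdot3^2\cdot55\leq1000$. Then take the infimum over $M$.
\end{proof}

\begin{rmk}
1) \textbf{Comparison with the H\"older rates.} Theorem \ref{thm:sep} is consistent with \cite{zhao}, whose result concerns the worst case over the whole class. It shows that the equality of label and full CDP rates does not pass to subclasses.

2) \textbf{Interaction.} For binary labels, every interactive label LDP protocol is a post-processing of the features and of randomized response. This is the result of \cite{kov}, applied conditionally on the features. Hence our bounds for binary labels also hold against interactive protocols.
\end{rmk}

\section{Regression}\label{sec:reg}
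\emph{1) Lower bound.} A standard construction shows that a curator needs order $N\epsilon^2/\epsilon'$ samples, even with public features.

\begin{thm}\label{thm:reglb}
For every $C_0\geq1$ there is $c>0$ with the following property. If $\epsilon,\epsilon'\in(0,1]$ and $N\epsilon^2\geq1/c$, then some regression model has $\Rlab(n,\epsilon')>C_0\Rloc(N,\epsilon)$ for all $n\leq cN\epsilon^2/\epsilon'$.
\end{thm}
\begin{proof}
Let $t=\tanh(\epsilon/2)\asymp\epsilon$ and $m=\lfloor Nt^2/(9C_0)\rfloor$. Take $X$ uniform on $m$ points, binary labels, and $\eta\in\{-\frac12,\frac12\}^m$. Randomized response gives $Z\in\{-1,1\}$ with $\E[Z|X,Y]=tY$. The estimate $\frac m{Nt}\sum_i\mathbf 1(X_i=x)Z_i$ of $\eta(x)$ is unbiased, with variance at most $m/(Nt^2)$. So $\Rloc(N,\epsilon)\leq1/(9C_0)$.

Now flip one coordinate of $\eta$. The two samples of size $n$ can be coupled to have the same features and, in expectation, $n/(2m)$ different labels. The two output laws of an $\epsilon'$-label CDP learner are then within total variation $\epsilon'n/(2m)$, which is at most $1/2$ if $n\leq m/\epsilon'$. Since $(g-\frac12)^2+(g+\frac12)^2\geq\frac12$, the risk averaged over $\eta$ is at least $1/8$.
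\end{proof}

\emph{2) Upper bound.} For regression this many samples always suffice.

\begin{thm}\label{thm:reg}
For every regression model and all $\epsilon,\epsilon'\in(0,1]$,
\[
\Rfull(n,\epsilon')\leq3\Rloc(N,\epsilon)
\qquad\text{whenever}\quad n\geq1000\,N\epsilon^2/\epsilon'.
\]
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:post}(a) to the channel of Lemma \ref{lem:local}, and take the infimum over $M$.
\end{proof}

\begin{rmk}
1) \textbf{Heavy tails.} Theorem \ref{thm:reg} makes no assumption on the noise beyond the existence of $\eta_P$.

2) \textbf{Unknown feature density.} Suppose that the features have an unknown density $f\in[c_1,c_2]$ with respect to $\mu$, where $c_1>0$. The channel $(x,y)\mapsto(x,Z)$ then has ratio $e^\epsilon c_2/c_1$, and the excess risks lie between $c_1$ and $c_2$ times their $\mu$-weighted versions. The proof of Lemma \ref{lem:post} does not use $X\sim\mu$. Hence Theorems \ref{thm:cls} and \ref{thm:reg} remain valid with $N$ in place of $N\epsilon^2$, and with constants depending on $c_2/c_1$.
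\end{rmk}

\section{Comparison with Central Label DP}\label{sec:central}
\subsection{Arbitrary Models}
Noisy labels need no randomization for Lemma \ref{lem:post} to apply.

\begin{thm}\label{thm:noisy}
Under Assumption \ref{ass:noise}, let $\Gamma=(1+\kappa)/(1-\kappa)$ and $\epsilon\in(0,1]$. For regression, $\Rfull(n,\epsilon)\leq2\Rnp(N)$ if $n\geq2\Gamma^2N/\epsilon$. For classification, $\Rfull(n,\epsilon)\leq4\Rnp(N)+\rho$ if $n\geq2\Gamma^2k_\rho N/\epsilon$.
\end{thm}
\begin{proof}
A record has density $1+y\eta_P(x)$ with respect to the product of $\mu$ and a fair sign. So the identity channel has ratio $\Gamma$, and Lemma \ref{lem:post} applies.
\end{proof}

Recall that $\Rnp\leq\Rlab$. For fixed $\epsilon$, protecting the features therefore costs a constant factor in regression and at most a logarithmic factor in classification. Theorem \ref{thm:sep} attains the latter.

\subsection{Smooth Models}
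The logarithm disappears exactly where the construction of Theorem \ref{thm:sep} stops working.

\begin{thm}\label{thm:smooth}
Let Assumption \ref{ass:holder} hold with $\beta\geq d/2$, and let $\epsilon,\epsilon'\in(0,1]$. There is a constant $C=C(\beta,d,L)$ such that the following hold for both tasks.

(a) $\Rfull(n,\epsilon')\leq C\Rloc(N,\epsilon)$ if $n\geq CN\epsilon^2/\epsilon'$.

(b) Under Assumption \ref{ass:noise}, $\Rfull(n,\epsilon)\leq C\Rnp(N)$ if $n\geq C'N/\epsilon$, where $C'=C'(\beta,d,L,\kappa)$.

(c) If the set of regression functions is closed under multiplication by numbers in $(0,1]$, then $\Rfull(n,\epsilon)\leq C\Rlab(N,\epsilon)$ if $n\geq CN$.
\end{thm}
\begin{proof}
(Outline) The curator draws fresh features and labels each of them using one nearby private record. One record affects at most two labels, so label privacy for the new data gives full privacy for the old. When $\beta\geq d/2$, the new data have bounded $\chi^2$ divergence from an independent sample with regression function $s\eta$, for a constant $s>0$. This can turn an error probability $p$ into $O(\sqrt p)$, and the median of three runs restores $O(p)$. Lemma \ref{lem:dilute} compensates for the factor $s$. See Appendix \ref{app:smooth}.
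\end{proof}

The constant in (c) does not depend on $\epsilon$, so (c) also covers the regime in which the privacy term dominates the risk.

\section{Conclusion}
When the feature distribution is known, label LDP is never more accurate than full CDP for regression, up to constants. For binary classification it can save a logarithmic factor in samples, and no more. Within H\"older classes this saving is possible exactly when $\beta<d/2$.

Our reductions are information-theoretic and need not be efficient. We have not determined whether the factors $1/\epsilon'$ and $\ln(1/\rho)$ in Theorem \ref{thm:cls} must multiply. We also leave open interactive protocols with non-binary labels, and the comparison of label CDP with full CDP for general models as $\epsilon\to0$.

\begin{thebibliography}{99}
\bibitem{duchi} J. Duchi, M. Jordan and M. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, 2018.
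\bibitem{ghazi} B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi and C. Zhang, ``Deep learning with label differential privacy,'' \emph{NeurIPS}, 2021.
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' \emph{TCC}, 2006.
\bibitem{zhao} P. Zhao, C. Ma, L. Shen, S. Wang and R. Fan, ``On theoretical limits of learning with label differential privacy,'' arXiv:2502.14309, 2025.
\bibitem{ch} K. Chaudhuri and D. Hsu, ``Sample complexity bounds for differentially private learning,'' \emph{COLT}, 2011.
\bibitem{bns} A. Beimel, K. Nissim and U. Stemmer, ``Learning privately with labeled and unlabeled examples,'' \emph{SODA}, 2015.
\bibitem{almm} N. Alon, R. Livni, M. Malliaris and S. Moran, ``Private PAC learning implies finite Littlestone dimension,'' \emph{STOC}, 2019.
\bibitem{abm} N. Alon, R. Bassily and S. Moran, ``Limits of private learning with access to public data,'' \emph{NeurIPS}, 2019.
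\bibitem{chua} L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun and C. Zhang, ``Convex optimization with local label differential privacy: Tight bounds in all privacy regimes,'' arXiv:2605.10200, 2026.
\bibitem{az} S. Asoodeh and H. Zhang, ``Contraction of locally differentially private mechanisms,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{mp} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}, Springer, 2017.
\bibitem{dimitrakakis} C. Dimitrakakis, B. Nelson, A. Mitrokotsa and B. Rubinstein, ``Robust and private Bayesian inference,'' \emph{ALT}, 2014.
\bibitem{wfs} Y.-X. Wang, S. Fienberg and A. Smola, ``Privacy for free: Posterior sampling and stochastic gradient Monte Carlo,'' \emph{ICML}, 2015.
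\bibitem{mt} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' \emph{FOCS}, 2007.
\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar, ``When is memorization of irrelevant training data necessary for high-accuracy learning?'' \emph{STOC}, 2021.
\bibitem{buv} M. Bun, J. Ullman and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' \emph{STOC}, 2014.
\bibitem{cwz} T. Cai, Y. Wang and L. Zhang, ``Score attack: A lower bound technique for optimal differentially private learning,'' preprint, 2023.
\bibitem{bl} L. Brown and M. Low, ``Asymptotic equivalence of nonparametric regression and white noise,'' \emph{Ann. Statist.}, 1996.
\bibitem{reiss} M. Rei{\ss}, ``Asymptotic equivalence for nonparametric regression with multivariate and random design,'' \emph{Ann. Statist.}, 2008.
\bibitem{bbg} B. Balle, G. Barthe and M. Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' \emph{NeurIPS}, 2018.
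\bibitem{kov} P. Kairouz, S. Oh and P. Viswanath, ``Secure multi-party differential privacy,'' \emph{NeurIPS}, 2015.
\end{thebibliography}

\appendices

\section{From Priors to Minimax Risk}\label{app:minimax}
We need a version of the classical minimax theorem that preserves privacy on every dataset, including those of probability zero.

\begin{lem}\label{lem:minimax}
Suppose that under $P\in\cP$ we observe $n$ independent draws from $p_P\lambda$. Suppose that for every finitely supported prior on $\cP$, some learner that is $\epsilon$-DP in these observations has average risk at most $r$. Then some $2\epsilon$-DP learner has risk at most $r$ for every $P\in\cP$. The same holds without the privacy requirements.
\end{lem}
\begin{proof}
For regression, let $\mathcal G$ be a closed ball of $L^2(\mu)$ containing all $\eta_P$. Projecting onto it does not increase the loss. For classification, let $\mathcal G=\{g:|g|\leq1\}$. In the weak topology, $\mathcal G$ is compact and metrizable, and each loss is bounded, nonnegative and lower semicontinuous.

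The risk of a fixed learner is continuous in $(p_P,\eta_P)\in L^1(\lambda)\times L^2(\mu)$. So it suffices to treat a sequence $P_1,P_2,\ldots$ that is dense in this sense. For each $k$, the risk vectors of $\epsilon$-DP learners on $P_1,\ldots,P_k$ form a convex set. By hyperplane separation and the hypothesis, some $\epsilon$-DP learner $A_k$ has all $k$ risks at most $r+1/k$.

The set $\mathcal G$ is the image of $\{0,1\}^{\mathbb N}$ under a continuous map with a Borel right inverse. We may thus regard each $A_k$ as taking values in $\{0,1\}^{\mathbb N}$. There are countably many cylinders $B$. Apply weak compactness in $L^2(\lambda^n)$ and Mazur's lemma, and replace each $A_k$ by a convex combination of later terms. We may then assume that, for $\lambda^n$-almost every input $u$, the numbers $A_k(B|u)$ converge for all cylinders $B$.

For \emph{every} $u$, define
\[
A_*(B|u)=\lim_{l\to\infty}\ \sum_{B'\subset B}\ \liminf_k A_k(B'|u),
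\]
where the sum is over cylinders of length $l$. The sums are nonincreasing in $l$, so the limit exists. It is measurable in $u$ and additive on cylinders, and so extends to a measure. For neighbors $u,u'$ we have $A_*(\cdot|u)\leq e^\epsilon A_*(\cdot|u')$.

For almost every $u$, this measure is the weak limit of $A_k(\cdot|u)$ and has mass $1$. Hence its mass is positive for every $u$, and normalizing gives a $2\epsilon$-DP learner. By lower semicontinuity and Fatou's lemma, its risk at each $P_i$ is at most $r$. Without privacy, use the weak limit where it exists and any output elsewhere.
\end{proof}

\section{Proof of Lemma \ref{lem:post}}\label{app:post}
Apply $W$ independently to each record. A learner that is DP in the resulting observations $U_i$ is full CDP in the records. By Lemma \ref{lem:minimax}, it suffices to find an $(\epsilon/2)$-DP learner with the stated average risk, for each prior $\pi$ on a finite set $\Theta\subset\cP$.

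\textbf{Privacy.} Choose positive versions $p_\theta$ of the densities of the laws $\theta W$, such that $p_\theta\leq\Gamma p_{\tilde\theta}$ everywhere for all $\theta,\tilde\theta\in\Theta$. Given observations $U_1,U_2,\ldots$, draw $\theta'$ with probability proportional to $\pi(\theta')\prod_ip_{\theta'}(U_i)$. Adding one observation multiplies each posterior probability by a factor in $[1/\Gamma,\Gamma]$. So replacing one changes it by a factor of at most $\Gamma^2$. By \eqref{eq:amp}, using a random subsample of at most $\epsilon n/(2\Gamma^2)$ observations makes $\theta'$ $(\epsilon/2)$-DP.

\textbf{Regression.} Use $m$ observations and output $\eta_{\theta'}$. Given the observations, $\theta'$ and the true parameter $\theta$ are independent with the same law. Thus $\E\|\eta_{\theta'}-\eta_\theta\|^2$ is twice the Bayes risk, which is at most $2R_W(m)$.

\textbf{Classification.} Let $h$ be the Bayes classifier under $\pi$ based on $m$ observations, and let $b\leq R_W(m)$ be its average risk. Define
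\[
F_\theta(x)=\E_\theta[h(x)],\qquad B_\theta=\{x:\sign(\eta_\theta(x))F_\theta(x)<1/2\}.
\]
These do not depend on the data. Since $b=\frac12\E\int|\eta_\theta|(1-\sign(\eta_\theta)F_\theta)\,d\mu$, we have
\[
\E\int_{B_\theta}|\eta_\theta|\,d\mu\leq4b.
\]

Use $k_\rho m$ observations to draw $\theta'$, and output $\sign F_{\theta'}$. For the analysis, split these observations into $k_\rho$ blocks, and let $\hat F$ be the average of the classifiers $h$ computed on the blocks. Hoeffding's inequality gives, for each $x$,
\[
\PP(|\hat F(x)-F_\theta(x)|\geq1/4)\leq2e^{-k_\rho/32}\leq\rho/2.
\]
The pair $(\theta',\hat F)$ has the same law as $(\theta,\hat F)$. Therefore $\PP(|F_{\theta'}(x)-F_\theta(x)|\geq1/2)\leq\rho$. Outside this event, the output has the correct sign at $x$ unless $x\in B_\theta$. Since $|\eta_\theta|\leq1$, the average risk is at most $4b+\rho$. \qed

\section{Proofs of Lemmas \ref{lem:dilute} and \ref{lem:local}}\label{app:dilute}
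\textbf{An order on observations.} Fix a finite set $\Theta\subset\cP$. For observations $U,V$ whose laws depend on $\theta\in\Theta$, write $U\succeq V$ if
\[
\E\Var(\phi(\theta)|U)\leq\E\Var(\phi(\theta)|V)
\]
for every prior and every $\phi:\Theta\to\mathbb R$. Suppose that $U\succeq V$ and that $T$ is independent of both given $\theta$. Applying the definition to the posterior given $T$ shows that $(U,T)\succeq(V,T)$. Replacing one coordinate at a time, the order passes to $N$ independent copies.

For any prior $\pi$, the relation $U\succeq V$ implies that the Bayes risks satisfy
\begin{equation}
b(U)\leq\omega\,b(V).\label{eq:order}
\end{equation}
For regression, take $\phi(\theta)=\eta_\theta(x)$ and integrate over $x$. For classification, fix $x$ with $w=\sum_\theta\pi(\theta)|\eta_\theta(x)|>0$. Use the prior $\pi(\theta)|\eta_\theta(x)|/w$ and the function $\phi(\theta)=\mathbf 1(\eta_\theta(x)>0)$, and let $p=\E[\phi|U]$ under this prior. The Bayes excess risk at $x$ is $w\,\E\min(p,1-p)$, while $\E\Var(\phi|U)=\E\,p(1-p)$. Now \eqref{eq:order} follows from $p(1-p)\leq\min(p,1-p)\leq2p(1-p)$.

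\textbf{Proof of Lemma \ref{lem:dilute}.} By Lemma \ref{lem:minimax}, it suffices to prove the inequalities for the Bayes risks $b_s(N)$ and $b_t(m)$ under a finitely supported prior.

Let $U_s\sim(1+su_\theta)\lambda$. Let $V_\tau$ equal $U_t$ with probability $\tau$, and an erasure symbol otherwise. Take any prior and any $\phi$ with mean zero, and put $v=\E[\phi(\theta)u_\theta]$ and $\bar u=\E[u_\theta]$. Then
\[
\Var\E[\phi|U_s]=s^2\int\frac{v^2}{1+s\bar u}\,d\lambda,\qquad
\Var\E[\phi|V_\tau]=\tau t^2\int\frac{v^2}{1+t\bar u}\,d\lambda .
\]
Both denominators lie in $[1-\kappa,1+\kappa]$. Hence $V_\tau\succeq U_s$ if $\tau=\Gamma s^2/t^2\leq1$, and $U_s\succeq V_\tau$ if $\tau=s^2/(\Gamma t^2)$. The Bayes risk from $N$ copies of $V_\tau$ is $\E\,b_t(K)$, where $K\sim\mathrm{Bin}(N,\tau)$.

(a) Let $\tau=\Gamma s^2/t^2$. If $\tau>1$, then $m\geq N$, and the claim holds because $U_s$ can be simulated from $U_t$. Otherwise, Markov's inequality gives $\PP(K>m)\leq1/3$. Since $b_t$ is nonincreasing, \eqref{eq:order} yields
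\[
\tfrac23b_t(m)\leq\E\,b_t(K)\leq\omega b_s(N).
\]

(b) Let $\tau=s^2/(\Gamma t^2)$. The assumption on $N$ gives
\[
\PP(K\leq m)\leq2^m\,\E\,2^{-K}\leq2^me^{-N\tau/2}\leq(1-\kappa)^m .
\]
The joint density of $m$ copies of $U_t$ is at least $(1-\kappa)^m$ for every $\theta$, so $b_t(m)\geq(1-\kappa)^mb_t(0)$. Therefore
\[
b_s(N)\leq\omega\,\E\,b_t(K)\leq\omega\big(b_t(m)+(1-\kappa)^mb_t(0)\big)\leq2\omega b_t(m).
\]
This proves the lemma. \qed

\textbf{Proof of Lemma \ref{lem:local}.} If $\epsilon>\ln\frac32$, take the channel $(x,y)\mapsto(x,Z)$. All members of $\cP$ have the same feature marginal, so its ratio is at most $e^\epsilon<3$. Also $\lfloor55N\epsilon^2\rfloor\geq N$.

Otherwise, put $s=2(e^\epsilon-1)\leq1$. Fix a label $y_0$ and define
\[
\tilde M(\cdot|x,y)=M(\cdot|x,y_0)+s^{-1}\big(M(\cdot|x,y)-M(\cdot|x,y_0)\big).
\]
By label LDP, this measure lies between $\frac12$ and $\frac32$ times $M(\cdot|x,y_0)$, so $\tilde M$ is a Markov kernel. Let $W$ output $x$ together with a draw from $\tilde M(\cdot|x,y)$, and let $\lambda(dx,dz)=\mu(dx)M(dz|x,y_0)$. Then $PW=(1+u_P)\lambda$ with $|u_P|\leq\frac12$, so $W$ has ratio $3$. The pair $(X,Z)$ has law $(1+su_P)\lambda$. Apply Lemma \ref{lem:dilute}(a) with $t=1$ and $\kappa=\frac12$. Since $s\leq2.47\epsilon$, we have $9Ns^2\leq55N\epsilon^2$. \qed

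\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}
\textbf{The model.} Let $\psi$ be a smooth function of $x_1$ with values in $[0,1]$, equal to $1$ for $x_1\leq\frac14$ and to $0$ for $x_1\geq\frac12$. Let $\varphi$ be a nonzero smooth function with values in $[0,1]$, supported in $(0,1)^d$. For a constant $c_0\in(0,\frac18]$, each level $l\geq1$ and each $j\in\{1,\ldots,2^l\}^d$, put
\[
\eta_0=2c_0\psi,\qquad w_j(x)=\psi(x)\cos(8\pi\langle j,x\rangle),\qquad
a_l=c_02^{-l\beta},\qquad r_l=2^{-2l-1}.
\]
The slab $1-2^{-l}\leq x_1<1-2^{-l-1}$ contains $J_l=2^{ld}$ disjoint cubes $Q_{l,j}=x_{l,j}+(0,r_l)^d$. Put $\varphi_{l,j}(x)=c_0r_l^\beta\varphi((x-x_{l,j})/r_l)$. The model consists of the regression functions
\[
\eta_{l,j,\sigma}=\eta_0+\sigma f_{l,j},\qquad f_{l,j}=a_lw_j+\varphi_{l,j},\qquad\sigma\in\{-1,1\}.
\]
Derivatives of $w_j$ of order $k$ are $O(2^{lk})$. So all these functions are $(\beta,L)$-H\"older if $c_0$ is small enough. They are bounded by $\frac12$ in absolute value, are nonnegative for $x_1<\frac12$, and vanish for $x_1\geq\frac12$ outside $Q_{l,j}$. Finally,
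\[
\alpha_l:=\int\varphi_{l,j}=c_1a_l^{2q}
\]
for a constant $c_1>0$.

\textbf{Upper bound under label LDP.} Use randomized response, so that $\E[Z|X]=t\eta(X)$ with $t=\tanh(\epsilon/2)$. Let
\[
T_j=\frac1N\sum_{i=1}^N\big(Z_i-t\eta_0(X_i)\big)w_j(X_i).
\]
Predict $\sign T_j$ on $Q_{l,j}$, for all $l$ and $j$, and predict $1$ elsewhere. Under $\eta_{l,j,\sigma}$, only $Q_{l,j}$ contributes to the excess risk. We have $\sigma\E T_j=ta_l\int w_j^2\geq ta_l/8$, and the summands lie in $[-2,2]$. By Hoeffding's inequality, the risk is at most
\begin{equation}
c_1a_l^{2q}\exp(-Nt^2a_l^2/512)\lesssim(Nt^2)^{-q},\label{eq:locub}
\end{equation}
uniformly in $l$.

\textbf{Setup for the lower bounds.} Fix $l$ and drop it from the notation. Let $\E_0$ denote expectation when the regression function is $\eta_0$. For $v\in[-1,1]$, the law with regression function $\eta_0+vf_j$ has density $1+v\xi_j$ with respect to that law, where
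\[
\xi_j(x,y)=\frac{yf_j(x)}{1+y\eta_0(x)},\qquad\E_0\xi_j=0,\qquad|\xi_j|\leq2a.
\]
The cosines are orthogonal with squared norm $\frac12$. The bumps have squared norm at most $a^2/8$, and their supports are disjoint from each other and from that of $\psi$. Hence, for all real $z_j$,
\begin{equation}
\E_0\Big(\sum_jz_j\xi_j\Big)^2=\int\frac{(\sum_jz_jf_j)^2}{1-\eta_0^2}
\leq\frac{16}{15}\cdot\frac58\,a^2\sum_jz_j^2\leq a^2\sum_jz_j^2 .\label{eq:bessel}
\end{equation}
For a learner with input $S=(S_1,\ldots,S_N)$ and output $g$, define
\[
H_j=\frac1\alpha\int g\varphi_j\in[-1,1],\qquad
\Phi_j(v)=\E_0\Big[H_j\prod_{i=1}^N(1+v\xi_j(S_i))\Big].
\]
The risk at $(j,\sigma)$ is at least $\frac\alpha2(1-\sigma\Phi_j(\sigma))$. Averaging over $j$ and $\sigma$, the worst-case risk is at least
\begin{equation}
\frac\alpha2\Big(1-\frac1{2J}\sum_j\big(\Phi_j(1)-\Phi_j(-1)\big)\Big).\label{eq:avg}
\end{equation}

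\textbf{Lower bound without privacy.} By \eqref{eq:bessel} and Cauchy--Schwarz, $|\Phi_j(\pm1)-\Phi_j(0)|\leq(e^{Na^2}-1)^{1/2}$. Take the smallest $l$ with $Na_l^2\leq\frac15$. This bound is then at most $\frac12$, so \eqref{eq:avg} is at least $\alpha/4\asymp N^{-q}$. Together with \eqref{eq:locub}, this proves the first three rates.

\textbf{Lower bound under full CDP.} Differentiation gives
\[
\frac1J\sum_j\Phi_j'(v)=\sum_{i=1}^N\E_0\,G_i(S_i,H),\qquad
G_i(z,H)=\frac1J\sum_jH_jL_{ij}\xi_j(z),
\]
where $L_{ij}=\prod_{i'\neq i}(1+v\xi_j(S_{i'}))\geq0$. Note that $\E_0L_{ij}=1$ and $\E_0L_{ij}^2\leq e^{Na^2}$.

Condition on all records except $S_i$. Let $H'$ be obtained by running the learner with $S_i$ replaced by a fixed record. Then $H'$ is independent of $S_i$, including its feature. This is the step that label privacy would not permit. Since $|G_i|\leq\frac{2a}J\sum_jL_{ij}$, full CDP and \eqref{eq:bessel} give, conditionally,
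\begin{align*}
\E_0|G_i(S_i,H)|&\leq e^\epsilon\,\E_0|G_i(S_i,H')|+\frac{2a\delta_N}J\sum_jL_{ij}\\
&\leq\frac{e^\epsilon a}J\Big(\sum_jL_{ij}^2\Big)^{1/2}+\frac{2a\delta_N}J\sum_jL_{ij}.
\end{align*}
Average over the other records and sum over $i$. For all $v\in[-1,1]$ we obtain
\[
\frac1J\sum_j\Phi_j'(v)\leq\Delta:=Na\Big(\frac{e^{\epsilon+Na^2/2}}{\sqrt J}+2\delta_N\Big).
\]
So \eqref{eq:avg} is at least $\alpha(1-\Delta)/2$.

Put $\zeta=\frac12(\frac d{2\beta}-1)>0$, and take the smallest $l$ with $Na_l^2\leq\zeta\ln N$. Then $a^2\asymp(\ln N)/N$ and $J=(c_0/a)^{d/\beta}\asymp(N/\ln N)^{1+2\zeta}$. Therefore
\[
\Delta\lesssim e^\epsilon N^{-\zeta/2}(\ln N)^{1+\zeta}+\delta_N\sqrt{N\ln N}\longrightarrow0,
\]
and $\Rfull(N,\epsilon,\delta_N)\gtrsim\alpha\asymp(N/\ln N)^{-q}$.

\textbf{Upper bound under full CDP.} Apply Theorem \ref{thm:cls} to \eqref{eq:locub}, with both budgets equal to $\min(\epsilon,1)$, with $\rho=N^{-q}$, and with $\lfloor cN/\ln N\rfloor$ local users for a small constant $c$. \qed

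\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
Constants depend only on $\beta,d,L$ unless stated otherwise. For a cube $Q$ of volume $|Q|$, let $K_Q$ be the reproducing kernel of the polynomials of degree at most $\ell$ under the uniform distribution on $Q$. By scaling, $|K_Q|\leq B$ on $Q\times Q$ for a constant $B\geq1$. Let
\[
\eta_Q(x')=\frac1{|Q|}\int_QK_Q(x',x)\eta(x)\,dx .
\]
Taylor's theorem and $\beta\geq d/2$ give
\begin{equation}
(\eta_Q-\eta)^2\leq C_1|Q|^{2\beta/d}\leq C_1|Q|\qquad\text{on }Q.\label{eq:taylor}
\end{equation}
Put $s=(1-e^{-1})/(2B)$, and fix an integer $\Lambda\geq2+2^d(C_1+1)$.

\textbf{Relabeling.} Draw $X_1',\ldots,X_N'$ uniformly and independently of the data. Call a dyadic cube $Q$ \emph{crowded} if it contains more than $\Lambda N|Q|$ of these points. Let $Q_i$ be the largest dyadic cube that contains $X_i'$ and has a crowded child. It exists because all small cubes containing $X_i'$ are crowded. The unit cube is not crowded, so by maximality neither is $Q_i$. Also by maximality, any two of the $Q_i$ are equal or disjoint.

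Take a Poisson number of private records, with mean $\Lambda N$. Independently assign a record with feature $x$ to index $i$ with probability $\mathbf 1(x\in Q_i)/(\Lambda N|Q_i|)$. These probabilities sum to at most $1$, and unassigned records are discarded. If $(x,y)$ is the first record assigned to $i$, draw $Y_i'\in\{-1,1\}$ with mean $yK_{Q_i}(X_i',x)/(2B)$. If none is assigned, let $Y_i'$ be a fair sign.

With the other randomness held fixed, replacing one private record changes at most two of the $Y_i'$ and none of the $X_i'$. Given the $X_i'$, the indices receive independent Poisson numbers of records with mean $1$, with features uniform on $Q_i$. So the $Y_i'$ are conditionally independent, with means $s\eta_{Q_i}(X_i')$.

\textbf{Change of measure.} Let $\mathbb P$ be the law of $(X_i',Y_i')_{i\leq N}$. Let $\mathbb Q$ be the law of an independent sample with regression function $s\eta$. By \eqref{eq:taylor}, $s\leq\frac12$, Jensen's inequality and symmetry,
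\[
\E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2
=\E\prod_{i}\Big(1+\frac{s^2(\eta_{Q_i}-\eta)^2(X_i')}{1-s^2\eta^2(X_i')}\Big)
\leq\E\,e^{C_1\sum_i|Q_i|}\leq\E\,e^{C_1N|Q_1|}.
\]
Suppose that $|Q_1|=v$, and put $w=Nv2^{-d}$. Then one of the $2^d$ children of the dyadic cube of volume $v$ around $X_1'$ contains more than $\Lambda w-1$ of the other points. The Chernoff bound gives
\[
\PP(|Q_1|=v)\leq2^de^{(e-1)w-\Lambda w+1}\leq2^de^{1-(C_1+1)Nv}.
\]
The volumes $v\leq1/N$ contribute at most $e^{C_1}$ to $\E\,e^{C_1N|Q_1|}$. The other dyadic volumes contribute at most $2^de\sum_{Nv>1}e^{-Nv}$, which is bounded. By Cauchy--Schwarz, there is a constant $C_2$ such that
\begin{equation}
\mathbb P(E)^2\leq C_2\,\mathbb Q(E)\label{eq:change}
\end{equation}
for every event $E$, which may also involve independent randomness.

\textbf{The private learner.} Let $\Rlab^{(s)}$ be the label CDP minimax risk when the training labels have mean $s\eta$ but the loss is still that of $\eta$. Take any $\epsilon$-label CDP learner for this problem. For classification we may assume that it outputs signs, by comparing $g$ with an independent uniform threshold in $[-1,1]$.

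Run the learner on three independent relabeled samples built from disjoint records, and output the pointwise median. This is $2\epsilon$-full CDP by group privacy. The median at $x$ has the wrong sign, or is farther than $z$ from $\eta(x)$, only if the same is true of two of the runs. By \eqref{eq:change}, this has probability at most $3C_2$ times the corresponding probability for one run under $\mathbb Q$. Integrating over $x$, and over $z$ for regression, the risk grows by a factor of at most $3C_2$.

Condition on the three Poisson numbers summing to at most $6\Lambda N$. This event is independent of the data and has probability at least $\frac12$. So privacy is preserved and the risk at most doubles. Finally, subsampling at rate $\frac14$ restores the budget $\epsilon$, by \eqref{eq:amp} and $e^\epsilon+1\leq4$. We have proved
\begin{equation}
\Rfull(24\Lambda N,\epsilon)\leq6C_2\,\Rlab^{(s)}(N,\epsilon).\label{eq:main}
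\end{equation}

\textbf{Proof of (c).} Since $s\eta$ belongs to the model, run a learner for $\cP$, and divide its output by $s$ in the case of regression. This gives $\Rlab^{(s)}\leq s^{-2}\Rlab$ for both tasks. Now apply \eqref{eq:main}.

\textbf{Proof of (a).} Use the notation of Lemma \ref{lem:dilute} with $u_P(x,y)=y\eta_P(x)$ and $\lambda$ the product of $\mu$ and a fair sign. Put $t_\epsilon=\tanh(\epsilon/2)$. Then
\[
\Rloc(N,\epsilon)=D_{t_\epsilon}(N).
\]
Indeed, every $\epsilon$-label LDP kernel $M$ for binary labels is randomized response followed by the kernel $(e^\epsilon M(\cdot|x,y)-M(\cdot|x,-y))/(e^\epsilon-1)$.

Since $t_1<\frac12$, Lemma \ref{lem:dilute}(a) gives $D_{t_1}(m)\leq3\Rloc(N,\epsilon)$ for $m=\lfloor9Nt_\epsilon^2/t_1^2\rfloor\lesssim N\epsilon^2$. If $m=0$, no data are needed. Otherwise, Lemma \ref{lem:dilute}(b) gives $D_{st_1}(N')\leq4D_{t_1}(m)$ for some $N'\lesssim m$. Randomized response gives $\Rlab^{(s)}(N',1)\leq D_{st_1}(N')$. By \eqref{eq:main},
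\[
\Rfull(24\Lambda N',1)\leq72C_2\,\Rloc(N,\epsilon).
\]
By \eqref{eq:amp}, the budget can be reduced to $\epsilon'$ with $O(1/\epsilon')$ times as many samples.

\textbf{Proof of (b).} Under Assumption \ref{ass:noise}, Lemma \ref{lem:dilute}(b) applies with $t=1$. It gives $\Rloc(N'',1)=D_{t_1}(N'')\leq4\Rnp(N)$ for some $N''\leq C(\kappa)N$. Now apply (a). \qed

\end{document}
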